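\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\brac}[1]{\left(#1\right)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A short proof of the error estimates for discovery of dynamics using linear multistep methods and deep learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector field can be learned from trajectories by minimizing the residual of a linear multistep method with step size $h$. Zhu, Wu and Tang proved that a sufficiently regular learned field agrees with the truncated inverse modified differential equation (IMDE) up to the square root of the learning loss and a term $e^{-\gamma/h^{2/5}}$, and with the target field up to the square root of the loss and a term $\mathcal{O}(h^p)$, where $p$ is the order of the method. We give a short, self-contained proof of their theorem. The multistep relation can be inverted exactly on Taylor polynomials, the inversion produces the truncated IMDE, and an elementary inequality of Bernstein bounds the inverse independently of the degree. The result is a single estimate that contains both bounds. It also shows that $p$ derivatives of the learned field suffice for order $p$, and that with $\mathcal{O}(1/h)$ derivatives the exponent $2/5$ improves to the optimal value $1$.
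\end{abstract}

\noindent\textbf{Key words.} Learning dynamics, linear multistep methods, inverse modified differential equations, backward error analysis, Bernstein's inequality

\section{Introduction}

Recovering a differential equation from observations of its solutions is a basic inverse problem of scientific computing. One widely used approach inserts the observed states into a linear multistep method (LMM) and trains a neural network to make the residual small \cite{raissi}. The resulting models are known as LMNets.

We first recall the setting. The data are states $y_j=y(jh)$ on solutions of $\frac{d}{dt}y=f(y)$, where $f$ is unknown. A network $g=f_{\theta^*}$ is fitted so that
\begin{equation}\label{eq:relation}
\sum_{m=0}^M h^{-1}\alpha_m y_{j+m}-\sum_{m=0}^M\beta_m\, g(y_{j+m})\approx 0 .
\end{equation}
This relation sees $g$ only through a weighted sum of its values along an orbit. Such a sum can annihilate rapidly varying functions, so a small residual alone does not force $g$ to be close to $f$.

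Keller and Du \cite{keller} and Du, Gu, Yang and Zhou \cite{du} remove the ambiguity by auxiliary conditions and estimate the error at the grid points. More recently, Liu and Gu \cite{liu} studied Adams schemes on a single trajectory, with and without auxiliary conditions. Their analysis of the latter case requires root conditions on $\sum_m\beta_m\zeta^m$, which exclude, for example, the trapezoidal rule. Zhu, Wu and Tang \cite{zwt} instead assume bounds on the derivatives of $g$ and use the inverse modified differential equation (IMDE) of \cite{zjzt}. Their main theorem, \cite[Theorem 4]{zwt}, controls the error on a whole domain for every weakly stable and consistent LMM.

The proof in \cite{zwt}, the only one we know of, has two stages. The first follows the backward error analysis of \cite{benettin,hairer,hairerlubich}: it bounds the terms of the IMDE and their Lie derivatives, and shows that a suitable truncation has an exponentially small defect. The second interpolates the error along orbits, estimates the Lagrange basis polynomials one by one, and iterates the resulting inequality over a chain of nested domains. The balance between the number and the spacing of the nodes leads to the exponent $2/5$.

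In this paper we replace both stages by one observation. On polynomials in time, the operator $q\mapsto\sum_m\beta_m q(\cdot+m)$ is invertible. Apply its inverse to the residual formed from the Taylor polynomials of $f$ and $g$ along an orbit, and evaluate at time zero. The result is \emph{exactly} the truncated IMDE minus $g$; see \eqref{eq:key}. For degree less than $n$, Bernstein's inequality bounds this value by four times the maximum of the polynomial residual over $\mathcal{O}(n)$ time steps. Only a Taylor remainder is left to estimate. No defect estimate, interpolation or iteration is needed, and no result of \cite{zwt} is assumed.

The ingredients have the following origins. The generating function \eqref{eq:xi} of the IMDE appears in the proof of \cite[Lemma 2]{zwt}, and our Lemma~\ref{lem:lie} is a variant of \cite[Corollary 2]{zwt}. Lemma~\ref{lem:bernstein} is classical and rests on Bernstein's bound for the growth of a polynomial off an interval; see \cite{borwein} for inequalities of this type. Combining exactness on polynomials with a Markov--Bernstein inequality is a standard device in scattered data approximation \cite{jetter,wendland}, and related arguments occur in stable extrapolation \cite{demanet}. Gelfreich and Vieiro \cite{gelfreich} used exactness on polynomials along orbits to give a short proof of Neishtadt's theorem on near-identity maps, with a remainder of the same form as ours. Our contribution is the identity \eqref{eq:key} and its use with these tools.

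Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:imde} derives the IMDE. Section~\ref{sec:error} states the error estimates, shows that they are sharp, and proves them. Section~\ref{sec:summary} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\norm{\cdot}$ for the $\ell_1$-norm on $\C^D$ and for the induced norm of multilinear maps, and $\norm{\cdot}_2$ for the Euclidean norm. We set $\norm{g}_\Omega=\sup_{x\in\Omega}\norm{g(x)}$. The closed real and complex $\ell_1$-balls are $\mathcal{B}(x,r)$ and $\mathcal{CB}(x,r)$. Their unions over $x\in\Omega$ are $\mathcal{B}(\Omega,r)$ and $\mathcal{CB}(\Omega,r)$. The two regularity classes below are those of \cite{zwt}.

\begin{definition}
A vector field $f$ is $(Q,r)$-analytic on $\Omega\subset\R^D$ if it is holomorphic on $\mathcal{CB}(\Omega,r)$ and bounded there by $Q$.
\end{definition}

\begin{definition}
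A vector field $g$ is $(Q,r,I)$-analytic on $\Omega\subset\R^D$ if it is $I$ times differentiable near $\Omega$ and $\|g^{(i)}\|_\Omega\le i!\,Q\,r^{-i}$ for $0\le i\le I$.
\end{definition}

\subsection{Dynamical systems}
Let $\phi_t$ be the flow of the autonomous system
\begin{equation}\label{eq:ode}
\frac{d}{dt}y(t)=f(y(t)),\qquad y(t)\in\R^D .
\end{equation}
The Lie derivative $\D v=v'f$ of a function $v$ satisfies
\begin{equation}\label{eq:lie}
\frac{d^k}{dt^k}\,v(\phi_t(x))=(\D^kv)(\phi_t(x)).
\end{equation}

\subsection{Linear multistep methods}
An LMM with coefficients $\alpha_m,\beta_m$, $0\le m\le M$, is consistent if $\sum_m\alpha_m=0$ and $\sum_m m\alpha_m=\sum_m\beta_m$. It is weakly stable, in the terminology of \cite{zwt}, if $\sum_m m\alpha_m\ne0$. We assume both properties and, as in \cite{zwt}, normalize $\sum_m\beta_m=1$. Define the entire functions
\begin{equation}\label{eq:AB}
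A(z)=\sum_{m=0}^M\alpha_m\int_0^m e^{uz}\,du,\qquad B(z)=\sum_{m=0}^M\beta_m e^{mz}.
\end{equation}
The method has order $p\ge1$ if $\sum_m\alpha_m m^{k+1}/(k+1)!=\sum_m\beta_m m^k/k!$ for $0\le k<p$, that is, if $A(z)-B(z)=\mathcal{O}(z^p)$.

Since $B(0)=1$, we can fix $Z\in(0,1)$ such that $|B(z)|\ge1/2$ for $|z|\le Z$. Cauchy's estimate gives
\begin{equation}\label{eq:b}
\frac1{B(z)}=\sum_{k\ge0}b_kz^k,\qquad |b_k|\le 2Z^{-k}.
\end{equation}
We use two further constants that depend only on the method:
\[
\lambda=\frac{2e}{Z}+M,\qquad \mu=\sum_{m=0}^M\brac{m|\alpha_m|+|\beta_m|}.
\]

\subsection{Discovery of dynamics using LMMs}
Fix a bounded domain $\K\subset\R^D$ and $R>0$. Put $\Omega=\mathcal{B}(\K,R)$, and let $V$ be the volume of $\Omega$. The residual and the learning loss of a vector field $g$ are
\[
\ell(x)=\sum_{m=0}^M h^{-1}\alpha_m\phi_{mh}(x)-\sum_{m=0}^M\beta_m\,g(\phi_{mh}(x)),\qquad
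\LL=\int_\Omega\norm{\ell(x)}_2^2\,dx .
\]
In applications $g$ is the trained network $f_{\theta^*}$, but neither its architecture nor the training plays a role below. Because $\sum_m\alpha_m=0$, we may subtract $x$ from each $\phi_{mh}(x)$ in the first sum, which gives
\begin{equation}\label{eq:residual}
\ell(x)=\sum_{m=0}^M\alpha_m\int_0^m f(\phi_{uh}(x))\,du-\sum_{m=0}^M\beta_m\,g(\phi_{mh}(x)).
\end{equation}

\section{Inverse modified differential equations of LMMs}\label{sec:imde}

The IMDE is the equation $\frac{d}{dt}\tilde y=f_h(\tilde y)$ whose right-hand side $f_h=\sum_{k\ge0}h^kf_k$ satisfies
\begin{equation}\label{eq:imde}
\sum_{m=0}^M\alpha_m\phi_{mh}(x)=h\sum_{m=0}^M\beta_m f_h(\phi_{mh}(x))
\end{equation}
as a formal power series in $h$. Its truncations are $f_h^K=\sum_{k=0}^Kh^kf_k$. The following description is known from \cite{zwt}; we include the proof.

\begin{proposition}\label{prop:imde}
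Equation \eqref{eq:imde} has a unique formal solution, namely
\begin{equation}\label{eq:xi}
f_k=\xi_k\,\D^kf,\qquad\text{where}\quad \frac{A(z)}{B(z)}=\sum_{k\ge0}\xi_kz^k .
\end{equation}
If the LMM has order $p$, then $f_h^{p-1}=f$.
\end{proposition}

\begin{proof}
By \eqref{eq:lie}, the Taylor series of $v\circ\phi_{uh}$ in $h$ is $e^{uh\D}v$. In view of \eqref{eq:residual}, equation \eqref{eq:imde} therefore reads $A(h\D)f=B(h\D)f_h$. As $B(0)=1$, the operator $B(h\D)$ is invertible on formal power series in $h$, which proves \eqref{eq:xi}. Order $p$ means $A/B=1+\mathcal{O}(z^p)$.
\end{proof}

\section{Error analysis}\label{sec:error}

\subsection{Main results}

Our goal is the main theorem of Zhu, Wu and Tang.

\begin{theorem}[{\cite[Theorem 4]{zwt}}]\label{thm:main}
Consider the system \eqref{eq:ode} and a weakly stable, consistent LMM of order $p$, and let $Q,R,r>0$. There are positive constants $\gamma,h_0,c_0,c_1,c_2$, depending only on $r/Q$, $R/Q$, $D$, $V$ and the method, and integers $K=K(h)$, $I=I(h)$, with the following property. If $0<h<h_0$, $f$ is $(Q,r)$-analytic on $\Omega$ and $g$ is $(Q,r,I)$-analytic on $\Omega$, then
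\begin{align}
\int_\K\norm{g(x)-f_h^K(x)}dx&\le c_1e^{-\gamma/h^{2/5}}+c_0\LL^{1/2},\label{eq:main1}\\
\int_\K\norm{g(x)-f(x)}dx&\le c_2h^p+c_0\LL^{1/2}.\label{eq:main2}
\end{align}
\end{theorem}

We prove this with $I=\lceil h^{-2/5}\rceil$ and $K=I-1$. Remark~\ref{rem:indices} covers the particular indices used in \cite{zwt}. Both inequalities are instances of the following estimate, in which the truncation order is free.

\begin{theorem}\label{thm:general}
Consider a weakly stable, consistent LMM. Let $n\ge1$ be an integer, and let $h>0$ satisfy $\lambda Qnh\le\min\{R,r\}$. If $f$ is $(Q,r)$-analytic on $\Omega$ and $g$ is $(Q,r,n)$-analytic on $\Omega$, then
\begin{equation}\label{eq:general}
\int_\K\norm{g(x)-f_h^{n-1}(x)}dx\le c_1\brac{\frac{2\lambda Qnh}{r}}^n+c_0\LL^{1/2},
\end{equation}
where $c_0=4e^D\sqrt{DV}$ and $c_1=8\mu QV$.
\end{theorem}

Set
\[
\kappa=\frac{\min\{R,\ r/(2e)\}}{\lambda Q}.
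\]
If $nh\le\kappa$, then the step size condition holds and the first term in \eqref{eq:general} is at most $c_1e^{-n}$. The choices $n=p$ and $n=\lfloor\kappa/h\rfloor$ thus give two refinements of Theorem~\ref{thm:main}.

\begin{corollary}\label{cor}
Let the LMM have order $p$, let $f$ be $(Q,r)$-analytic on $\Omega$, and let $0<h\le\kappa/p$.
\begin{enumerate}
\item If $g$ is $(Q,r,p)$-analytic on $\Omega$, then \eqref{eq:main2} holds with $c_2=c_1(2\lambda Qp/r)^p$.
\item If $g$ is $(Q,r,I)$-analytic on $\Omega$ with $I=\lfloor\kappa/h\rfloor$, then
\[
\int_\K\norm{g(x)-f_h^{I-1}(x)}dx\le e\,c_1\,e^{-\kappa/h}+c_0\LL^{1/2}.
\]
\end{enumerate}
\end{corollary}

\subsection{The sharpness of the estimates}

Under the stated hypotheses, the remainders $(Cnh)^n$ and $e^{-\kappa/h}$ cannot be improved in general, apart from the constants. The following example is in the spirit of the non-uniqueness examples in \cite[Section 4.2]{zwt}.

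\begin{example}
Take $D=1$, $\K=(0,1)$, $f\equiv1$, $0<h\le1$, and the trapezoidal rule $\alpha_0=-1$, $\alpha_1=1$, $\beta_0=\beta_1=1/2$. Then $f_h^K\equiv1$ for every $K$. For an integer $1\le n\le\pi/h$, let
\[
g(x)=1+a_n\cos(\pi x/h),\qquad a_i=i!\,(h/\pi)^i .
\]
Since $g(x)+g(x+h)=2$, we have $\LL=0$. Since $a_n\le a_i$ for $0\le i\le n$, the field $g$ is $(2,1,n)$-analytic on $\R$. Nevertheless,
\[
\int_0^1|g-f_h^K|\,dx\ge\frac{a_n}{\pi}\ge\frac1\pi\brac{\frac{nh}{e\pi}}^n .
\]
For $n=\lfloor\pi/h\rfloor$ we have $a_n=\min_{i\ge0}a_i\ge e^{-\pi/h}$. In that case $g$ is $(2,1,I)$-analytic for every $I$, and the error is at least $e^{-\pi/h}/\pi$.
\end{example}

\subsection{Proofs}

We need two elementary lemmas. The first bounds derivatives along the flow.

\begin{lemma}\label{lem:lie}
Let $f$ be $(Q,r)$-analytic and $g$ be $(Q,r,n)$-analytic on $\Omega$. Then $\norm{\D^nf}_\Omega$ and $\norm{\D^ng}_\Omega$ are at most $2Q\,n!\,(2Q/r)^n$.
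\end{lemma}

\begin{proof}
Fix $x\in\Omega$. By Picard iteration, $t\mapsto\phi_t(x)$ is holomorphic in the disc $|t|<r/(2Q)$ and takes values in $\mathcal{CB}(x,r/2)$. On this ball $f$ is bounded by $Q$, and the Taylor polynomial $g_x$ of $g$ of degree $n$ at $x$ is bounded by $\sum_iQ2^{-i}\le2Q$. By \eqref{eq:lie} and the chain rule, $\D^nf(x)$ and $\D^ng(x)$ are the $n$-th derivatives at $t=0$ of $f(\phi_t(x))$ and $g_x(\phi_t(x))$. Cauchy's estimate on the disc gives the claim.
\end{proof}

The second is a Bernstein-type inequality.

\begin{lemma}\label{lem:bernstein}
Let $n\ge1$ and $T>0$, and let $q$ be a polynomial of degree at most $n$ with coefficients in a real normed space $X$. Then, for all $k\ge0$,
\[
\|q^{(k)}(0)\|_X\le\brac{\frac{en}{T}}^k\max_{|s|\le T}\norm{q(s)}_X .
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. After applying a linear functional of norm one and rescaling, we may assume that $X=\R$, $T=1$ and $|q|\le1$ on $[-1,1]$. The polynomial $w^nq\brac{(w+w^{-1})/2}$ is bounded by $1$ on the unit circle, hence in the unit disc. Every $z\in\C$ can be written as $(w+w^{-1})/2$ with $|w|=e^{-u}$, $u\ge0$, and then $|z|\ge\sinh u\ge u$. Thus $|q(z)|\le e^{nu}\le e^{n|z|}$. Cauchy's estimate on the circle $|z|=k/n$ yields $|q^{(k)}(0)|\le k!\,(n/k)^ke^k\le(en)^k$.
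\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $T=2en/Z$, so that $T+M\le\lambda n$. For $x\in\K$ and $|s|\le\lambda n$, the point $\phi_{sh}(x)$ lies in $\Omega$, because $\norm{f}_\Omega\le Q$ and $\lambda Qnh\le R$. The Taylor polynomials of $f(\phi_{sh}(x))$ and $g(\phi_{sh}(x))$ in $s$ are
\[
F_x(s)=\sum_{k<n}\frac{(sh)^k}{k!}\D^kf(x),\qquad G_x(s)=\sum_{k<n}\frac{(sh)^k}{k!}\D^kg(x).
\]
By \eqref{eq:lie} and Lemma~\ref{lem:lie}, both remainders have norm at most
\[
\varepsilon=2Q\brac{\frac{2\lambda Qnh}{r}}^n\qquad\text{for }|s|\le\lambda n .
\]
Define a polynomial of degree less than $n$ by
\[
P_x(s)=\sum_{m=0}^M\alpha_m\int_0^mF_x(s+u)\,du-\sum_{m=0}^M\beta_mG_x(s+m).
\]
Comparing it with \eqref{eq:residual} at the point $\phi_{sh}(x)$, we obtain
\begin{equation}\label{eq:compare}
\norm{P_x(s)-\ell(\phi_{sh}(x))}\le\mu\varepsilon\qquad\text{for }x\in\K,\ |s|\le T .
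\end{equation}

On polynomials of degree less than $n$, the operator $\partial=d/ds$ is nilpotent. Hence power series in $\partial$ are finite sums that multiply as the series do, and $e^{u\partial}$ is the shift by $u$. By \eqref{eq:AB} we have $P_x=A(\partial)F_x-B(\partial)G_x$, and so
\[
(1/B)(\partial)\,P_x=(A/B)(\partial)\,F_x-G_x .
\]
Evaluating at $s=0$ and using \eqref{eq:b} and \eqref{eq:xi} gives the exact identity
\begin{equation}\label{eq:key}
\sum_{k<n}b_kP_x^{(k)}(0)=\sum_{k<n}\xi_kh^k\D^kf(x)-g(x)=f_h^{n-1}(x)-g(x).
\end{equation}

Now regard $P(s)\colon x\mapsto P_x(s)$ as a polynomial with coefficients in $X=L^1(\K;\R^D)$. Since $en/T=Z/2$, Lemma~\ref{lem:bernstein} together with \eqref{eq:b}, \eqref{eq:key} and \eqref{eq:compare} gives
\begin{equation}\label{eq:stability}
\norm{f_h^{n-1}-g}_X\le\sum_{k<n}2Z^{-k}\brac{\frac Z2}^k\max_{|s|\le T}\norm{P(s)}_X
\le4\mu\varepsilon V+4\sup_{|s|\le T}\norm{\ell\circ\phi_{sh}}_X .
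\end{equation}

It remains to change variables. Cauchy's estimate gives $|\operatorname{div}f|\le DQ/r$ on $\Omega$. For $|s|\le T$ we have $|s|h\le r/Q$, so by Liouville's formula the Jacobian determinant of $\phi_{sh}$ is at least $e^{-D}$ on $\K$. As $\phi_{sh}$ maps $\K$ injectively into $\Omega$, the Cauchy--Schwarz inequality yields
\[
\norm{\ell\circ\phi_{sh}}_X\le e^D\int_\Omega\norm{\ell(x)}dx\le e^D\sqrt{DV}\,\LL^{1/2}.
\]
Inserting this into \eqref{eq:stability} proves \eqref{eq:general}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=1$, $h_0=\min\{p^{-5/2},(\kappa/2)^{5/3}\}$, $I=\lceil h^{-2/5}\rceil$ and $K=I-1$. For $0<h<h_0$ we have $p\le I$ and $Ih\le2h^{3/5}\le\kappa$. Theorem~\ref{thm:general} with $n=I$ gives \eqref{eq:main1}. With $n=p$ it gives \eqref{eq:main2}, where $c_2=c_1(2\lambda Qp/r)^p$, because $f_h^{p-1}=f$ by Proposition~\ref{prop:imde}.

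The constants have the stated dependence, apart from the factor $Q$ in $c_1$ and $c_2$. This factor is itself bounded in terms of $R/Q$, $D$ and $V$, since $\Omega$ contains a ball of radius $R$ and hence $(2R)^D/D!\le V$.
\end{proof}

The proof is complete. We add two remarks on its scope.

\begin{remark}\label{rem:indices}
The proof in \cite{zwt} uses $K=\lfloor Zr/(4Qh)\rfloor$ and an index $I\ge ah^{-2/5}$, for a certain $a>0$ depending on $r/Q$ and the method. Theorem~\ref{thm:main} also holds for these indices, with any $a>0$. Put $n=\lceil ah^{-2/5}\rceil$, so that $p\le n\le\min\{I,K,\kappa/h\}$ for small $h$. Let $\xi_*=\max_{|z|\le Z}|A(z)/B(z)|$, so that $|\xi_k|\le\xi_*Z^{-k}$. The bound for $f$ in Lemma~\ref{lem:lie} holds at every order, and with $k!\le k^k$ it gives
\[
\norm{f_h^K-f_h^{n-1}}_\Omega\le2Q\xi_*\sum_{k=n}^K\brac{\frac{2Qkh}{Zr}}^k\le4Q\xi_*2^{-n}.
\]
Adding this to \eqref{eq:general} proves \eqref{eq:main1} with $\gamma=a\ln2$ and with $c_1+4QV\xi_*$ in place of $c_1$. Inequality \eqref{eq:main2} does not involve $K$.
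\end{remark}

\begin{remark}
Taking $X=L^\nu(\K;\R^D)$ with $1\le\nu\le\infty$ in the same proof gives, under the hypotheses of Theorem~\ref{thm:general},
\[
\norm{g-f_h^{n-1}}_{L^\nu(\K)}\le8\mu QV^{1/\nu}\brac{\frac{2\lambda Qnh}{r}}^n+4e^{D/\nu}\norm{\ell}_{L^\nu(\Omega)} .
\]
In particular, the learning loss controls the mean square error, and a uniformly small residual gives a uniformly small error.
\end{remark}

\section{Summary}\label{sec:summary}

We have derived the main theorem of \cite{zwt} from one identity for Taylor polynomials and one classical polynomial inequality. The argument applies to every weakly stable and consistent LMM and gives explicit constants. It needs only $p$ derivatives of the learned field for convergence of order $p$, and it attains the optimal remainder $e^{-\kappa/h}$ when $\lfloor\kappa/h\rfloor$ derivatives are controlled.

As in \cite{zwt}, the step size must be small relative to the time scale $r/Q$ of the dynamics, and the derivative bounds on the learned field are a hypothesis. We have not revisited the a priori bounds on the learning loss in \cite[Theorems 5 and 6]{zwt}, which rest on approximation and generalization results for neural networks. Whether training without explicit regularization produces the required derivative bounds is a separate question, which our argument does not address.

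\end{document}
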